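# Vanishing Barriers for Vanishing Constraints: Descent to Nearly Optimal Trusses on Enlarged Ground Structures

Claude

*Autonomous unpublished manuscript*

Convergence theorems for the smoothing-regularization of mathematical programs with vanishing constraints (MPVC) end with a stationary point. We study what separates such a point from the global optimum in the problem that gave rise to the MPVC: minimum weight design of a linearly elastic truss under stress constraints, here in a convex domain and with any finite number of load cases. Given $c,\delta>0$, every ground structure can be enlarged by a number of nodes that does not depend on the ground structure, with the following effect. All its feasible designs whose weight and loaded-node displacements are at most $c$ can be deformed, simultaneously and through feasible designs, into one design whose weight is within $\delta$ of the infimum over all trusses, and the weight never rises by more than $\delta$. On sufficiently fine grids, one refinement step is enough. If the areas are also bounded by $c$, then for any prescribed positive regularization parameter a suitable enlargement gives strictly descending paths of the regularized problem, from each such design that is not yet $\delta$-optimal to one that is. No constraint qualification is used. Strict descent can fail if either the new nodes or the regularization are omitted.

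## 1. Introduction

This paper deals with the minimum weight problem for an elastic truss:

$$
\begin{aligned}
\min\quad & W(z)=\sum_e \ell_e a_e\\
\text{s.t.}\quad & K(a)u^k=f^k, && k=1,\dots,L;\\
& a_e\ge 0 && \text{for all } e;\\
& \big(\sigma_e(u^k)^2-1\big)\,a_e\le 0 && \text{for all } e,k.
\end{aligned}\tag{1}
$$

Here $e$ runs through the bars of a prescribed network, the ground structure, and $\ell_e$, $a_e$, $\sigma_e$ are the length, cross-sectional area, and stress of $e$. The matrix $K(a)$ is the stiffness matrix, $u^k$ is the displacement under the load $f^k$, and $z=(a,u)$. A bar of zero area need not obey the stress limit, so (1) is an MPVC with $H=a_e$ and $G=\sigma_e(u^k)^2-1$.

Problems of this type led Achtziger and Kanzow [1] to introduce the MPVC. A smoothing-regularization method was proposed in [2]. Hu, Chen, Zhu, and Zhang [3] proved that asymptotically nondegenerate sequences of its stationary points have strongly stationary limits under a constraint qualification called the VC-MFCQ. Other methods are analyzed in [4–6], again in terms of stationary points. The difficulty that motivated regularization in structural design is global, however. It has been known since [7] that the optimum of (1) may lie in a lower-dimensional part of the feasible set. The $\varepsilon$-relaxation of Cheng and Guo [8] was designed to make such points accessible, but Stolpe and Svanberg [9] showed that following its local solutions need not lead to the optimum. The critical point theory in [10] describes how the level sets of a fixed MPVC change topologically. We know of no bound on the barriers between the local minimizers of (1).

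In this paper we show that these barriers can be made arbitrarily low by adding nodes. Let $V^*$ be the infimum of the weight over all ground structures in a convex domain. We consider designs whose weight and loaded-node displacements obey a fixed bound, and prove the following.

1. A number of new nodes independent of the ground structure suffices to contract all these designs to a single one of weight at most $V^*+\delta$, over barriers of height at most $\delta$ (Theorem 12).
2. If the areas are bounded too, the smoothing-regularization with any prescribed $\varepsilon>0$ allows strict descent to the level $V^*+\delta$, on an enlargement depending on $\varepsilon$ (Theorem 15).
3. A ground structure made of sufficiently many separate, sufficiently dense, complete layers has low barriers without any enlargement (Theorem 16).
4. Without regularization, a nonoptimal design can remain a local minimizer on every enlargement (Proposition 17). Without new nodes, an arbitrarily dense complete ground structure can have a strongly stationary point that satisfies the VC-MFCQ and is enclosed by a high barrier for every $\varepsilon$ (Theorem 18).

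The main step is to regard the least weight as a function of the displacements of the loaded nodes. We prove that this function is convex and that, on compact sets, it is nearly attained by a continuous family of designs on one finite ground structure. Networks that carry only one load, and the bracing of mechanisms by weak bars, come from the synthesis of elastic networks [11–13]. We prove the versions we need, since weight and stresses must be controlled as well as stiffness. The idea that extra variables lower barriers, and the use of linear dependence to free a unit, have counterparts for neural networks [14, 15].

Section 2 fixes the model and recalls the regularization. Section 3 contains the results and their proofs, and Section 4 discusses their limitations.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $M^+$ for the Moore–Penrose inverse of a matrix $M$. Paths are continuous. The *rise* of a path $z(t)$, $0\le t\le1$, is
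$$\max_{t\le t'}\big(W(z(t'))-W(z(t))\big).$$

## 2. Preliminaries

The following data are fixed, and all constants may depend on them. The domain $\Omega\subset R^d$, $d\ge2$, is compact and convex with nonempty interior. The supports $S$ and the loaded nodes $T$ are disjoint finite subsets of $\Omega$, and the affine hull of $S$ has dimension at least $d-1$. With $n=d|T|$, the loads are the columns of a nonzero matrix $F=(f^1,\dots,f^L)\in R^{n\times L}$. Young's modulus and the stress limit are normalized to $1$.

*Definition 1.* A *framework* consists of finitely many nodes $v$ with positions $x_v\in\Omega$ and finitely many bars $e=vw$ with $\ell_e=|x_v-x_w|>0$. The points of $S\cup T$ are nodes, called *terminals*. All other nodes are *inner*. A framework $\Gamma$ is a *ground structure* if different nodes have different positions and no two bars have the same ends. It is *complete* if every two nodes are joined. We put $\Lambda(\Gamma)=\sum_e\ell_e$.

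As usual, bars may cross or overlap without interacting. A *displacement* $\psi$ assigns a vector $\psi_v\in R^d$ to each node and vanishes on $S$. Its restriction to $T$ is $\psi_T\in R^n$. For a displacement $\psi$ and bar forces $q$, let

$$
\sigma_{vw}(\psi)=\frac{(x_v-x_w)\cdot(\psi_v-\psi_w)}{\ell_{vw}^2},\qquad
R_v(q)=\sum_{e=vw}q_e\frac{x_v-x_w}{\ell_e}.
$$

These quantities satisfy the identity of virtual work,

$$
\sum_e\ell_eq_e\sigma_e(\psi)=\sum_vR_v(q)\cdot\psi_v. \tag{2}
$$

The equation $K(a)u^k=f^k$ says that the forces $q_e=a_e\sigma_e(u^k)$ satisfy $R_v(q)=f^k_v$ on $T$ and $R_v(q)=0$ at inner nodes. We regard $u=(u^1,\dots,u^L)$ as a matrix, so that $u_T\in R^{n\times L}$.

We use the following classical fact about rigidity.

**(R)** If the nodes affinely span $R^d$ and $(x_v-x_w)\cdot(\psi_v-\psi_w)=0$ for all pairs of nodes, then $\psi$ is an infinitesimal rigid motion. Since it vanishes on $S$, it is zero.

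The smoothing-regularization of [2, 3] uses the constraint $r_\varepsilon(G,H)\le\varepsilon$, where

$$
r_\varepsilon(G,H)=\varphi_\varepsilon(GH)+\varphi_\varepsilon(-H),\qquad
\varphi_\varepsilon(t)=\tfrac12\big(t+\sqrt{t^2+\varepsilon^2}\big).
$$

This constraint alone admits negative values of $H$, so we retain the bound $a\ge0$. For $\varepsilon\ge0$, the feasible set on a ground structure $\Gamma$ is

$$
X_\varepsilon(\Gamma)=\big\{(a,u):\ a\ge0,\ K(a)u^k=f^k,\ r_\varepsilon(\sigma_e(u^k)^2-1,a_e)\le\varepsilon\ \text{ for all } e,k\big\}.
$$

Thus $X_0(\Gamma)$ is the feasible set of (1). We define $V^*$ as the infimum of $W$ over all the sets $X_0(\Gamma)$. If $\Gamma\subset\Gamma'$, we view $X_\varepsilon(\Gamma)$ as a subset of $X_\varepsilon(\Gamma')$ by setting the new variables to zero.

**Lemma 2.** *Let $\varepsilon\ge0$ and $H\ge0$.*

(a) *If $GH\le0$, then $r_\varepsilon(G,H)\le\varepsilon$.*

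(b) *If $r_\varepsilon(G,H)\le\varepsilon$, then $GH\le\varepsilon$ and $(G-1)H\le0$. Moreover, $r_\varepsilon(G,tH)\le\varepsilon$ for $0\le t\le1$, and $r_{2\varepsilon}(G,tH)\le2\varepsilon$ for $0\le t\le2$.*

(c) *For $\varepsilon,c>0$ there is $\gamma>0$ such that $r_\varepsilon(G,H)\le\varepsilon$ whenever $G\le\gamma$ and $H\le c$.*

*Proof.* The function $\varphi_\varepsilon$ is convex, nondecreasing, and $1$-Lipschitz, with $\varphi_\varepsilon(0)=\varepsilon/2$ and $\varphi_\varepsilon(t)\ge\max\{0,t,(t+\varepsilon)/2\}$. This gives (a) and the first two claims of (b). The others hold because $r_\varepsilon(G,\cdot)$ is convex, $r_\varepsilon(G,0)=\varepsilon$, and $r_{2\varepsilon}(G,2H)=2r_\varepsilon(G,H)$. For (c), take $\gamma=(\varepsilon/2-\varphi_\varepsilon(-c))/c$. Then $\varphi_\varepsilon(GH)\le\varepsilon/2+\gamma H$ and, by convexity, $\varphi_\varepsilon(-H)\le\varepsilon/2-\gamma H$. ∎

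The next notions are needed only for the comparison with [3].

*Definition 3* (see [1, 3]). Write the constraints of (1) as $h=0$, $H_i\ge0$, $G_iH_i\le0$, and consider a feasible point.

(a) The point is *strongly stationary* if
$$\nabla W+\nabla h^{\top}\mu+\sum_i\eta_i\nabla G_i-\sum_i\nu_i\nabla H_i=0,$$
where $\eta_i\ge0$, with $\eta_i=0$ unless $H_i>0=G_i$, and where $\nu_i=0$ if $H_i>0$ and $\nu_i\ge0$ if $H_i=0\ge G_i$.

(b) The *VC-MFCQ* holds if the gradients of the components of $h$ and of the $H_i$ with $H_i=0\le G_i$ are linearly independent, and some vector $p$ orthogonal to them satisfies $\nabla H_i\cdot p>0$ whenever $H_i=0>G_i$ and $\nabla G_i\cdot p<0$ whenever $H_i>0=G_i$.

Our proofs use an idealized truss in which linear relations between forces can be imposed at no cost.

*Definition 4.* A *linked truss* $A$ is a framework with areas $a_e>0$ and finitely many links. A *link* at a node $v$ is a homogeneous linear equation between the forces of bars incident with $v$. A *state* is a force vector $q$ that satisfies the links and has $R_v(q)=0$ at all inner nodes. For states, put

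$$
Pq=(R_v(q))_{v\in T},\qquad \langle q,q'\rangle=\sum_e\frac{\ell_eq_eq'_e}{a_e}.
$$

The *response* to $y\in R^n$ is the unique state $q(y)$ such that

$$
\langle q(y),q'\rangle=y\cdot Pq'\quad\text{for all states } q'. \tag{3}
$$

We set
$$K_Ay=Pq(y),\qquad s_A(y)=\max_e\frac{|q_e(y)|}{a_e},\qquad W_A=\sum_e\ell_ea_e.$$

Since $y'\cdot K_Ay=\langle q(y'),q(y)\rangle$, the matrix $K_A$ is symmetric and positive semidefinite. Multiplying all areas by $t>0$ multiplies $K_A$ and $W_A$ by $t$ and leaves $s_A$ unchanged. In a union of linked trusses that share only the terminals, the matrices and the weights add, and $s$ is the maximum of the individual functions. We compare linked trusses by the pseudometric

$$
\rho(A,A')=|K_A-K_{A'}|+|W_A-W_{A'}|+\max_{|y|\le1}|s_A(y)-s_{A'}(y)|.
$$

**Lemma 5.** *Suppose that $A$ has no links. If $\psi$ is a displacement and $q=(a_e\sigma_e(\psi))_e$ is a state, then $q=q(\psi_T)$. There is a linear map $y\mapsto u_A(y)$ into the displacements such that $u_A(y)_T=y$ and $a_e\sigma_e(u_A(y))=q_e(y)$ for all $e$.*

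*Proof.* The first assertion follows from (2) and (3). For the second, let $u_A(y)$ be the minimizer of least norm of $\sum_e\ell_ea_e\sigma_e(\psi)^2$ subject to $\psi_T=y$. It is linear in $y$, and its optimality condition is equilibrium at the inner nodes. ∎

## 3. Some Global Descent Properties

We first study linked trusses, then replace them by ordinary ones, and finally assemble these into a continuous family of designs. Two elementary constructions are used repeatedly.

**Lemma 6.** (a) *Let $e$ be a bar of a linked truss and let $\lambda\ge1$. One can replace $e$ by a chain of bars so that, in every response, the absolute stress of $e$ is divided by $\lambda$. The weight of $e$ is multiplied by $\lambda^2$, while $K_A$ and all other stresses are unchanged.*

(b) *For every nonzero $w\in R^n$ and every $\eta>0$, there is a linked truss $A$ with $K_A=ww^{\top}$ and $s_A(y)\le\eta|y|$.*

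*Proof.* (a) Join the ends of $e$ by a chain with new inner nodes that runs back and forth along $e$ and has total length $\lambda\ell_e$. Give each piece the area $\lambda a_e$. Equilibrium at the new nodes means that all forward pieces carry the same force $q_e$ and all backward pieces carry $-q_e$. The chain then acts on its ends as $e$ did, and links involving $e$ can be rewritten in terms of the first or last piece. This identifies the two spaces of states and preserves $P$ and $\langle\cdot,\cdot\rangle$. The assertions follow. We call this operation *folding* $e$ by $\lambda$.

(b) Take a complete ground structure whose nodes affinely span $R^d$. By (R) and (2), it has a state $q^*$ with $Pq^*=w$. Replace each bar with $q_e^*=0$ by two parallel bars carrying $1$ and $-1$, so that no component of $q^*$ is zero. Impose the link $q_e/q^*_e=q_{e'}/q^*_{e'}$ for every two bars with a common end. The framework is connected, so the states are the multiples of $q^*$. Hence $K_A=ww^{\top}/\langle q^*,q^*\rangle$ for any positive areas. Scale the areas so that the denominator is $1$, and fold all bars by a large factor. ∎

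Let $\Pi$ be the orthogonal projection of $R^L$ onto $(\ker F)^\perp$, so that $F\Pi=F$. Put

$$
\begin{aligned}
\mathcal L&=\{U\in R^{n\times L}:\ U\Pi=U,\ U^{\top}F\text{ is symmetric}\},\\
\mathcal D&=\{U\in\mathcal L:\ b^{\top}U^{\top}Fb>0\text{ whenever }Fb\ne0\}.
\end{aligned}
$$

The set $\mathcal D$ is convex, is open in the linear space $\mathcal L$, and contains $F$. For $U\in\mathcal D$, both $U$ and $U^{\top}F$ have kernel $\ker F$. Therefore $U^+U=\Pi$, and $U^+$ is continuous on $\mathcal D$. The matrix

$$
M_U=F(U^{\top}F)^+F^{\top}+I-UU^+ \tag{4}
$$

satisfies $M_UU=F$. It is positive definite. Indeed, it is a sum of two positive semidefinite matrices, so a null vector has the form $Ub$; then $Fb=0$, and thus $Ub=0$.

We say that a linked truss $A$ *realizes* $U=(y^1,\dots,y^L)\in\mathcal L$ if $K_AU=F$ and $s_A(y^k)\le1$ for all $k$. Define

$$
\Phi(U)=\inf\{W_A:\ A\text{ realizes }U\}\in[0,\infty].
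$$

**Lemma 7.** (a) *The function $\Phi$ is convex on $\mathcal L$.*

(b) *It is finite exactly on $\mathcal D$ and is continuous there. Each set $\{\Phi\le c\}$ with $c<\infty$ is closed.*

(c) *Let $z=(a,u)\in X_\varepsilon(\Gamma)$. Then $u$ and $u\Pi$ give the same stresses in all bars of positive area. Moreover, $u_T\Pi\in\mathcal D$ and*

$$
\Phi(u_T\Pi)\le W(z)+\varepsilon\Lambda(\Gamma). \tag{5}
$$

*Proof.* (a) Let $A_j$ realize $U_j=(y^1_j,\dots,y^L_j)$ for $j=1,2$, and let $\theta_1,\theta_2>0$ have sum $1$. Multiply the areas of $A_j$ by $\theta_j$ and form the union. Require that the resultants of the two parts at each loaded node be in the ratio $\theta_1:\theta_2$. This amounts to $d$ links at each loaded node.

The states of the resulting linked truss are the pairs $q=(\theta_1q_1,\theta_2q_2)$, where $q_j$ is a state of $A_j$ and $P_1q_1=P_2q_2$. This common vector is $Pq$. In particular, $q^k=(\theta_1q_1(y_1^k),\theta_2q_2(y_2^k))$ is a state with $Pq^k=f^k$. For every state $q'$,

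$$
\langle q^k,q'\rangle=\sum_j\theta_j\langle q_j(y^k_j),q_j'\rangle_{A_j}
=(\theta_1y_1^k+\theta_2y_2^k)\cdot Pq'.
$$

So $q^k$ is the response to $\theta_1y_1^k+\theta_2y_2^k$. Its stresses are those of $A_1$ and $A_2$. Hence $\theta_1U_1+\theta_2U_2$ is realized with weight $\theta_1W_{A_1}+\theta_2W_{A_2}$.

(b) For $U\in\mathcal D$, write $M_U$ as a sum of matrices $ww^{\top}$. A union of linked trusses from Lemma 6(b) then realizes $U$. Thus $\Phi$ is finite on $\mathcal D$, and it is continuous there by convexity.

There is a constant $C$ such that every $p\in R^n$ is the restriction to $T$ of a map $R^d\to R^d$ that vanishes on $S$ and has Lipschitz constant at most $C|p|$. Insert this map, with $p=Pq$, into (2). For every state $q$ of every linked truss, we obtain

$$
|Pq|\le C\sum_e\ell_e|q_e|\le C\sqrt{W_A\langle q,q\rangle}.
$$

If $A$ realizes $U$, take $q=q(Ub)$ and then the infimum over $A$. This gives

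$$
|Fb|^2\le C^2c\;b^{\top}U^{\top}Fb\qquad\text{for all } b\in R^L,\text{ if }\Phi(U)\le c.
$$

Hence the closure of $\{\Phi\le c\}$ lies in $\mathcal D$, and the remaining claims follow.

(c) If $Fb=0$, then $K(a)ub=0$, so $\sum_e\ell_ea_e\sigma_e(ub)^2=0$. Applying this to the columns of $I-\Pi$ proves the first assertion.

Let $A$ consist of the bars of positive area, without links, and let $U=u_T\Pi$. Lemma 5 gives $K_AU=F$, so $U\in\mathcal L$. Fold each bar by $\lambda_e=\max\{1,\max_k|\sigma_e(u^k)|\}$. The result realizes $U$ and has weight $\sum_e\ell_ea_e\lambda_e^2$. By Lemma 2(b), $a_e\lambda_e^2\le a_e+\varepsilon$. This proves (5), and $U\in\mathcal D$ by (b). ∎

We next show that links can be built from short ordinary bars, and that the nodes need not be placed exactly.

**Lemma 8.** *Let $A$ be a linked truss and let $\eta>0$. There are a graph containing the terminals, positive areas for its bars, and a nonempty open set $O$ of placements of its inner nodes in the interior of $\Omega$, such that every placement in $O$ gives a truss $A'$ without links with $\rho(A,A')<\eta$. No two bars have the same ends, and every bar has an inner end.*

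*Proof.* We make finitely many modifications, each arbitrarily small with respect to $\rho$.

*Step 1: removing a link.* Consider a link $\sum_{e\in J}c_eq_e=0$ at $v$, with all $c_e\ne0$. Let $\nu_e$ be the unit vector along $e$ pointing toward $v$. Choose $\alpha\ne0$, parallel to no $\nu_e$, with $x_v+\alpha$ in the interior of $\Omega$. Put $\beta_e=\alpha-\nu_e/c_e$. After multiplying the link by a large constant, we may assume that $x_v+\beta_e\in\Omega$. The vectors $\alpha$ and $\beta_e$ are linearly independent, and $\nu_e=c_e(\alpha-\beta_e)$.

For $0<t\le1$, introduce a new node $o$ at $x_v+t\alpha$ and, for each $e\in J$, new nodes $v_e$ at $x_v$ and $p_e$ at $x_v+t\beta_e$. All lie in $\Omega$ by convexity. Detach $e$ from $v$, attach it to $v_e$, and add the bars $v_eo$, $v_ep_e$, and $p_ev$. Equilibrium at $v_e$ and $p_e$ is equivalent to

$$
q_{v_eo}=c_e|\alpha|q_e,\qquad q_{p_ev}=-q_{v_ep_e}=c_e|\beta_e|q_e. \tag{6}
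$$

Equilibrium at $o$ is then exactly the equation $\sum_{e\in J}c_eq_e=0$. When it holds, the new bars contribute
$$-\sum_{e\in J}c_eq_e\beta_e=\sum_{e\in J}q_e\nu_e$$
to $R_v$, which is the former contribution of $J$. Discard the link, and use (6) to rewrite all other links at $v$ in terms of the bars $p_ev$. The old and new spaces of states are thereby identified, and $P$ is preserved.

Give the new bars the area $t^{-1/2}$. Their lengths are $O(t)$, and (6) does not involve $t$. So the inner products, and with them the response maps, converge to the old ones as $t\to0$. The new bars have weight $O(t^{1/2})$ and stresses $O(t^{1/2})|y|$. Thus the change in $\rho$ tends to zero. Repeating this step removes all links.

*Step 2: subdividing.* Insert a new node at the midpoint of every bar. As in Lemma 6(a), this leaves $K_A$, $s_A$, and $W_A$ unchanged. The last sentence of the lemma now holds.

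*Step 3: bracing.* Add $d+1$ isolated inner nodes in affinely independent positions. Let $D_0$ be the space of displacements that vanish at all terminals. By (R), the functionals $\sigma_{vw}$, over all pairs with $x_v\ne x_w$, span the dual of $D_0$.

As long as the functionals of the existing bars do not span it, add a bar whose functional lies outside their span. Such a bar has an inner end and duplicates no other bar. By (2), it carries zero force in every state. Hence $K_A$ and $s_A$ do not change, and small areas make the added weight small.

*Step 4: moving the nodes.* The form $\sum_e\ell_ea_e\sigma_e(\psi)^2$ is now positive definite on $D_0$. The map $u_A$ of Lemma 5 therefore solves a nonsingular linear system whose coefficients depend continuously on the positions. So all placements near the present one give trusses that are close in $\rho$. Since the interior of $\Omega$ is dense in $\Omega$, they include an open set $O$ as required. ∎

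The errors made in Lemma 8 can be corrected exactly by adjusting areas.

**Lemma 9.** *Let $U_0\in\mathcal D$ and $\delta>0$. There are linked trusses $A_0,\dots,A_m$, a number $\eta>0$, and an open neighborhood $\mathcal V\subset\mathcal D$ of $U_0$ with the following property. Whenever $\rho(A_j,A_j')<\eta$ for all $j$, there are continuous functions $t_j:\mathcal V\to(0,1)$ such that every $U=(y^1,\dots,y^L)\in\mathcal V$ satisfies*

$$
\sum_jt_j(U)K_{A_j'}U=F,\qquad \max_{j,k}s_{A'_j}(y^k)\le1,\qquad \sum_jt_j(U)W_{A'_j}\le\Phi(U)+\delta. \tag{7}
$$

*Proof.* Choose $A_0$ realizing $U_0$ with $W_{A_0}<\Phi(U_0)+\delta$. After folding all bars by a factor slightly larger than $1$, we may assume that $s_{A_0}<1$ on the columns of $U_0$.

Let $m=n(n+1)/2$. Write the matrix (4) as $M_{U_0}=\sum_{j=1}^mw_jw_j^{\top}$, where the summands form a basis of the symmetric matrices. To do so, start from the unit coordinate vectors and their pairwise sums, and apply a suitable invertible linear map. By Lemma 6(b), choose $A_j$ with $K_{A_j}=w_jw_j^{\top}$ and $s_{A_j}<1$ on the columns of $U_0$. Fix $\tau\in(0,1)$ so small that

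$$
(1-\tau)W_{A_0}+\tau\sum_{j\ge1}W_{A_j}<\Phi(U_0)+\delta.
$$

For $U\in\mathcal D$ and $A_j'$ close to $A_j$, put

$$
\begin{aligned}
E&=F-\Big((1-\tau)K_{A_0'}+\tau\sum_{j\ge1}K_{A_j'}\Big)U,\\
\Delta&=EU^++(EU^+)^{\top}-(U^+)^{\top}U^{\top}EU^+.
\end{aligned}
$$

We have $E\Pi=E$, and $U^{\top}E$ is symmetric. Hence $\Delta$ is symmetric and $\Delta U=E$. The matrices $K_{A'_1},\dots,K_{A'_m}$ still form a basis, so $\Delta=\sum_{j\ge1}\xi_jK_{A'_j}$ with unique coefficients. The choice $t_0=1-\tau$, $t_j=\tau+\xi_j$ gives the equation in (7).

The $\xi_j$ depend continuously on $U$ and the matrices $K_{A_j'}$, and they vanish at the unperturbed data. At those data, all the required inequalities are strict. Since $\Phi$ is continuous, they persist for small $\eta$ and $\mathcal V$. ∎

*Definition 10.* Let $\mathcal B$ be a finite family of pairwise disjoint open balls in $\Omega\setminus(S\cup T)$. An *auxiliary structure* for $\mathcal B$ is a ground structure whose inner nodes consist of one point from each ball and whose bars join all pairs of nodes except pairs of terminals. A ground structure $\Gamma'$ is a *$\mathcal B$-enlargement* of $\Gamma$ if it contains $\Gamma$ and an auxiliary structure that has no inner node in common with $\Gamma$.

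Every ground structure has a $\mathcal B$-enlargement with exactly $|\mathcal B|$ new nodes. The next lemma provides the continuous family of designs on which the main theorem rests.

**Lemma 11.** *Let $\mathcal C\subset\mathcal D$ be compact and let $\delta>0$. There is a family $\mathcal B$ such that every auxiliary structure $\Theta$ for $\mathcal B$ admits a continuous map $\zeta:\mathcal C\to X_0(\Theta)$ with the following properties. The design $\zeta(U)$ has loaded-node displacement $U$, all its areas are at most $\delta$, and*

$$
\Phi(U)\le W(\zeta(U))\le\Phi(U)+\delta. \tag{8}
$$

*Proof.* Cover $\mathcal C$ by finitely many neighborhoods $\mathcal V_i$ from Lemma 9, with linked trusses $A_{ij}$ and tolerances $\eta_i$. Let $(\chi_i)$ be a continuous partition of unity on $\mathcal C$ subordinate to this cover. Apply Lemma 8 to each $A_{ij}$ with tolerance $\eta_i$. This gives graphs with fixed areas $a^{ij}$ and open sets $O_{ij}$ of placements. By repeating each index $i$ sufficiently often and dividing $\chi_i$ equally among the copies, we may assume that $\chi_ia_e^{ij}\le\delta$ everywhere.

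The product of the sets $O_{ij}$ contains a placement in which all inner nodes differ from each other and from the terminals. Let $\mathcal B$ consist of small disjoint balls around these nodes, avoiding the terminals, whose product lies in $\prod O_{ij}$. Every auxiliary structure $\Theta$ then contains trusses $A'_{ij}$ without links that share only the terminals and satisfy $\rho(A_{ij},A_{ij}')<\eta_i$. Let $t_{ij}$ be the functions given by Lemma 9.

For $U=(y^1,\dots,y^L)\in\mathcal C$, give $A_{ij}'$ the areas $\chi_i(U)t_{ij}(U)a^{ij}$, read as zero outside $\mathcal V_i$, and the displacements $u_{A_{ij}'}(y^k)$. Give all other bars zero area. This defines a continuous map $\zeta$.

Lemma 5 gives equilibrium at the inner nodes. By (7), the resultants on $T$ are $\sum_i\chi_i(U)F=F$, the bars of positive area obey the stress limit, and the upper bound in (8) holds. The lower bound is (5) with $\varepsilon=0$. ∎

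Combining (5) and (8), we obtain

$$
V^*=\inf_{\mathcal D}\Phi<\infty,\qquad W(z)\ge V^*-\varepsilon\Lambda(\Gamma)\quad\text{for all }z\in X_\varepsilon(\Gamma). \tag{9}
$$

We can now prove the main result.

**Theorem 12.** *For all $c,\delta>0$ there is a finite family of balls $\mathcal B$ with the following property. Let $\Gamma$ be any ground structure, let $\Gamma'$ be any $\mathcal B$-enlargement of $\Gamma$, and let $\varepsilon\ge0$ satisfy $\varepsilon\Lambda(\Gamma)\le\delta$. Put*

$$
Y=\{z=(a,u)\in X_\varepsilon(\Gamma):\ W(z)\le c,\ |u_T|\le c\}.
$$

*Then there are a point $z^*\in X_0(\Gamma')$ with $W(z^*)\le V^*+\delta$ and a continuous map $\Psi:Y\times[0,1]\to X_\varepsilon(\Gamma')$ such that, for every $z\in Y$,*

(a) *$\Psi(z,0)=z$ and $\Psi(z,1)=z^*$;*

(b) *the path $\Psi(z,\cdot)$ has rise at most $\delta+\varepsilon\Lambda(\Gamma)$;*

(c) *along this path the areas of the bars of $\Gamma$ do not increase, and all other areas are at most $\delta$.*

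*Proof.* By (9), choose $U^*\in\mathcal D$ with $\Phi(U^*)\le V^*+\delta/2$. Let $\mathcal C$ be the convex hull of $U^*$ and the set $\{U\in\mathcal L:|U|\le c,\ \Phi(U)\le c+\delta\}$. By Lemma 7(b), it is a compact subset of $\mathcal D$. Let $\mathcal B$ be given by Lemma 11 for $\mathcal C$ and $\delta/2$. These choices do not involve $\Gamma$ or $\varepsilon$.

Let $\Theta\subset\Gamma'$ be an auxiliary structure as in Definition 10, let $\zeta$ be its map, and put $z^*=\zeta(U^*)$. Then $W(z^*)\le V^*+\delta$. For $z=(a,u)\in Y$, the matrix $U=u_T\Pi$ belongs to $\mathcal C$ by (5). Write $\zeta(U)=(\hat a,\hat u)$. The path from $z$ has four stages.

*Stage 1.* Keep the areas fixed. Move the displacements linearly to $u\Pi$ on the nodes of $\Gamma$ and to $\hat u$ on the inner nodes of $\Theta$. By Lemma 7(c), no stress in a bar of positive area changes, so the path is feasible. At its end, the displacement agrees with $u\Pi$ on $\Gamma$ and with $\hat u$ on $\Theta$, because both equal $U$ on $T$.

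*Stage 2.* Keep the displacements fixed and use the areas $(1-t)a+t\hat a$. Both $a$ and $\hat a$ satisfy the equilibrium equations, which are linear in the areas. The structures $\Gamma$ and $\Theta$ have no common bar. The regularized constraints therefore hold on $\Gamma$ by Lemma 2(b) and elsewhere by Lemma 2(a).

*Stage 3.* The inner nodes of $\Gamma$ now meet no bar of positive area. Move their displacements linearly to zero. We arrive at $\zeta(U)$.

*Stage 4.* Follow $\zeta((1-t)U+tU^*)$ to $z^*$.

Each stage is jointly continuous in $z$ and $t$, and (a) and (c) hold by construction.

To prove (b), let $w(t)$ be the weight along the whole path. Let $U(t)$ equal $U$ in the first three stages and the argument of $\zeta$ in the last. By (5) and (8), and since the weight is affine in Stage 2,

$$
\Phi(U(t))\le w(t)+\varepsilon\Lambda(\Gamma)\quad\text{for all }t.
$$

Let $t\le t'$, with $t'$ at or after the end of Stage 2. Then $U(t')$ lies on the segment from $U(t)$ to $U^*$. Convexity of $\Phi$ and (9) give

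$$
w(t')\le\max\{\Phi(U(t)),\Phi(U^*)\}+\frac\delta2\le\Phi(U(t))+\delta\le w(t)+\delta+\varepsilon\Lambda(\Gamma).
$$

Up to the end of Stage 2, $w$ is monotone. So for earlier $t'$, the value $w(t')$ is at most the larger of $w(t)$ and the weight at the end of that stage, and the same bound follows. ∎

*Remark 13.* Theorem 12 remains true if (1) also contains the customary bounds $a_e\le\bar a$ and $f^k\cdot u_T^k\le C_k$ with positive constants, provided that $\delta\le\bar a$ and $V^*$ is defined with these bounds. One chooses $U^*$ as a near minimizer of $\Phi$ subject to $f^k\cdot y^k\le C_k$. The compliances $f^k\cdot u^k_T$ are constant in Stages 1–3 and affine in Stage 4, and the areas are controlled by (c). The proof also applies unchanged to the relaxation $H\ge0$, $GH\le\varepsilon$ studied in [4].

Since $\mathcal B$ does not depend on $\Gamma$, a single refinement of a fine grid supplies all the required nodes.

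**Corollary 14.** *Let $\Gamma_1\subset\Gamma_2\subset\cdots$ be complete ground structures. Suppose that each open ball in $\Omega$ contains a node of $\Gamma_{j+1}$ that is not in $\Gamma_j$ for all large $j$, as is the case for dyadic grids. Let $\varepsilon_j\ge0$ and $\varepsilon_j\Lambda(\Gamma_j)\to0$.*

(a) *The infimum of $W$ on $X_{\varepsilon_j}(\Gamma_j)$ tends to $V^*$.*

(b) *Let $z_j\in X_{\varepsilon_j}(\Gamma_j)$ have bounded weights and bounded loaded-node displacements. For large $j$ there are paths in $X_{\varepsilon_j}(\Gamma_{j+1})$ from $z_j$ to points $z_j^*\in X_0(\Gamma_{j+1})$, such that the rises tend to zero and $W(z^*_j)\to V^*$.*

(c) *Every compact subset of $\{z\in X_0(\Gamma_j):W(z)<c\}$ can be contracted to a point within $\{z\in X_0(\Gamma_i):W(z)<c\}$ for all large $i$.*

*Proof.* For any fixed $\mathcal B$, the structure $\Gamma_{j+1}$ is a $\mathcal B$-enlargement of $\Gamma_j$ for large $j$. Parts (a) and (b) follow from Theorem 12 and (9) by letting $\delta\to0$. For (c), apply Theorem 12 with $\varepsilon=0$, with a bound for $W$ and $|u_T|$ on the compact set, and with $\delta$ smaller than the minimum of $c-W$ on that set. ∎

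The small barriers that remain can be crossed downhill in the smoothing-regularization.

**Theorem 15.** *For all $c,\delta,\varepsilon>0$ there is a finite family of balls $\mathcal B$ with the following property. Let $\Gamma'$ be a $\mathcal B$-enlargement of any ground structure $\Gamma$. Let $z=(a,u)\in X_0(\Gamma)$ satisfy*

$$
V^*+\delta\le W(z)\le c,\qquad |u_T|\le c,\qquad \max_ea_e\le c.
$$

*Then there is a path in $X_\varepsilon(\Gamma')$, along which $W$ strictly decreases, from $z$ to a point of $X_0(\Gamma')$ of weight less than $V^*+\delta$. Along this path, all bars of positive area have absolute stress at most $1+\delta$.*

*Proof.* Take $\gamma$ from Lemma 2(c). Choose $0<\delta'\le\min\{\delta/2,c\}$ with

$$
(1+4\delta'/\delta)^2-1\le\min\{\gamma,\delta\}.
$$

Apply Theorem 12 with the constants $c,\delta'$ and with regularization parameter zero. We obtain a path $(a(t),u(t))$ in $X_0(\Gamma')$ whose areas are at most $c$. Its weight $w(t)$ is positive because $F\ne0$. Put

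$$
\omega(t)=\max\Big\{V^*+\delta,\ \min_{s\le t}w(s)\Big\}-\delta't,\qquad \lambda(t)=\frac{w(t)}{\omega(t)}.
$$

The function $\omega$ is continuous and strictly decreasing, with $\omega(0)=w(0)$ and $\omega(1)=V^*+\delta-\delta'\ge w(1)$. The rise of the path is at most $\delta'$, so $w\le\omega+2\delta'$. Since $\omega\ge\delta/2$, it follows that $\lambda\le1+4\delta'/\delta$.

The path $(a(t)/\lambda(t),\lambda(t)u(t))$ starts at $z$, satisfies equilibrium, and has weight $\omega(t)$. Whenever $\lambda(t)\le1$, and in particular at $t=1$, it lies in $X_0(\Gamma')$. At other times, every bar of positive area has $H\le c$ and $G\le\lambda(t)^2-1\le\min\{\gamma,\delta\}$. Lemma 2(c) shows that the path lies in $X_\varepsilon(\Gamma')$, and the stress bound follows. ∎

In Theorem 12, the starting design does not use the auxiliary nodes. This restriction disappears when there are enough auxiliary structures.

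**Theorem 16.** *Let $c,\delta,\mathcal B$ be as in Theorem 12. Suppose that the inner nodes of $\Gamma$ are divided into $nL+2$ classes, that no bar joins different classes, and that for each class $\Gamma$ contains an auxiliary structure for $\mathcal B$ with inner nodes in that class. Let $\varepsilon\ge0$ and $2\varepsilon\Lambda(\Gamma)\le\delta$.*

*Then every $z\in X_\varepsilon(\Gamma)$ with $W(z)\le c$ and $|u_T|\le c$ is joined in $X_{2\varepsilon}(\Gamma)$ to a point of $X_0(\Gamma)$ of weight at most $V^*+\delta$, by a path of rise at most $\delta+2\varepsilon\Lambda(\Gamma)$. In particular, for $\varepsilon=0$ the path is feasible for (1) on $\Gamma$ itself.*

*Proof.* Let $W_i$ be the weight of the bars that meet class $i$, and let $P_i\in R^{n\times L}$ collect their resultants on $T$ in the $L$ load cases. The $nL+2$ vectors $(P_i,W_i)$ satisfy a nontrivial relation $\sum_i\mu_i(P_i,W_i)=0$. Normalize it so that $|\mu_i|\le1$ for all $i$ and $\mu_j=-1$ for some $j$.

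Keep $u$ fixed and multiply the areas of the bars meeting class $i$ by $1+t\mu_i$, for $0\le t\le1$. Equilibrium and weight are preserved, and the path lies in $X_{2\varepsilon}(\Gamma)$ by Lemma 2(b). At $t=1$, class $j$ is unused, and we move its displacements to zero.

Now $\Gamma$ is a $\mathcal B$-enlargement of the structure obtained by deleting class $j$. Theorem 12, with parameter $2\varepsilon$, provides the rest of the path. ∎

It remains to show that neither the regularization nor the new nodes can be dropped from Theorem 15. For $L=1$, we call a point of $X_0(\Gamma)$ *fully stressed* if $|\sigma_e(u)|=1$ whenever $a_e>0$.

**Proposition 17.** *Let $L=1$ and let $\bar z\in X_0(\Gamma)$ be fully stressed. On every ground structure $\Gamma'\supset\Gamma$, it is a strongly stationary local minimizer of (1). Every path in $X_0(\Gamma')$ that starts at $\bar z$ and satisfies $W\le W(\bar z)$ has constant weight.*

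*Proof.* Write $f=f^1$ and $\bar z=(\bar a,\bar u)$. For $h=K(a)u-f$, the multipliers $\mu=-\bar u$, $\eta_e=\ell_e\bar a_e/2$, and $\nu_e=\ell_e(1-\sigma_e(\bar u)^2)$ satisfy Definition 3(a).

If $z=(a,u)$ is feasible and close to $\bar z$, then all bars with $|\sigma_e(\bar u)|>1$ have $a_e=0$. By (2),

$$
W(\bar z)=f\cdot\bar u_T=\sum_e\ell_ea_e\sigma_e(u)\sigma_e(\bar u)\le W(z),
$$

with equality only if $z$ is fully stressed. This proves local minimality.

Along a path as in the statement, consider the times at which the design is fully stressed and has weight $W(\bar z)$. They form an open set by the preceding argument. They also form a closed set, since a feasible design is fully stressed exactly when $W(z)=f\cdot u_T$. Hence they fill $[0,1]$. ∎

**Theorem 18.** *Let $\Omega=[0,2]^2$, with supports $o=(0,0)$ and $o'=(2,0)$ and the single load $f=(0,1)$ at $x_0=(0,2)$. For all $R\ge3$ and $h_0>0$, there are a complete ground structure $\Gamma$, with a node within distance $h_0$ of every point of $\Omega$, and a fully stressed point $\bar z\in X_0(\Gamma)$ such that*

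(a) *$2R<W(\bar z)\le3R$, whereas the optimal value of (1) is at most $2$;*

(b) *the VC-MFCQ holds at $\bar z$, and $|\bar u_T|$ and all areas are at most $8R$;*

(c) *for every $\varepsilon\ge0$, every path in $X_\varepsilon(\Gamma)$ from $\bar z$ to a point of weight at most $R$ passes through a weight greater than $R^2$.*

*Proof.* Put $o_j=o$ for odd $j$ and $o_j=o'$ for even $j$. The inner nodes will be $x_1,\dots,x_N$ with $N\ge3$. We call the $2N+2$ bars

$$
x_{j-1}x_j\ \ (1\le j\le N),\qquad x_jo_j\ \ (0\le j\le N),\qquad x_No_{N+1}
$$

the *chain*. All other bars, except $x_0o$ and $oo'$, are *chords*.

*Step 1: a mechanism that strains every chord.* Let $x_1=(0,1)$. We choose $x_2,\dots,x_{N-1}$ successively in prescribed small discs inside $\Omega$, so as to obtain the required density, and then $x_N$ on the open segment $oo'$. We avoid all collinear triples of nodes other than $(x_0,x_1,o)$ and $(o,x_N,o')$.

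Let $J$ be the rotation by a right angle. Consider the displacement $m$ with $m_{x_j}=\omega_jJ(x_j-o_j)$, where $\omega_0=0$ and $\omega_1=1$. It does not strain the bars $x_jo_j$, $x_No_{N+1}$, or $x_0x_1$. For $j\ge2$ and $i<j$, the bar $x_ix_j$ is unstrained exactly when $\omega_j=g_{ij}(x_j)$, where

$$
g_{ij}(x)=\omega_i\,\frac{\det(x_i-o_i,\ x-x_i)}{\det(x_i-o_j,\ x-x_i)}.
$$

We set $\omega_j=g_{j-1,j}(x_j)$ and claim that $x_j$ can be chosen so that

$$
\omega_j\ne g_{ij}(x_j)\qquad(0\le i<j-1). \tag{10}
$$

Condition (10) implies that $\omega_j\ne0$ and that $\omega_j\ne\omega_i$ for all earlier $i$ of the same parity.

Identify the line $oo'$ with the real axis. On it, $g_{ij}(\xi)=\omega_i(\xi-o_i)/(\xi-o_j)$. By induction, $g_{j-1,j}$ is nonconstant there and differs from every $g_{ij}$ with $i<j-1$. So (10) holds for a generic point of any disc, and also for a generic point of $oo'$. This proves the claim.

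The bars $x_jo_{j+1}$ with $1\le j<N$ are strained as well, since $\omega_j\ne0$ and $x_j$ is off the axis. Thus $m$ strains every chord and no bar of the chain.

Conversely, a displacement that strains no bar of the chain vanishes at $x_0$ and is horizontal at $x_1$. Its value at each later node is determined by its value at the preceding one. It is therefore a multiple of $m$.

*Step 2: the design.* For small $\kappa>0$, move $x_1$ to $(\kappa,1)$ and raise $x_N$ by $\beta\kappa$, where $\beta>0$ is chosen below. Let $\Gamma$ be the complete ground structure on the resulting nodes. Equilibrium at $x_0,x_1,\dots,x_N$, in this order, determines two new chain forces at each node. So the square equilibrium matrix of the chain is nonsingular. Let $q$ be the forces that carry $f$.

As $\kappa\to0$, the forces in $x_0x_1$ and $x_1o$ tend to $1$. Horizontal equilibrium at $x_0$ and $x_1$ shows that the forces in $x_0o'$ and $x_1x_2$ are asymptotic to nonzero multiples of $\kappa$. At each of $x_2,\dots,x_{N-1}$, three pairwise nonparallel bars meet, so the same holds for all their forces, with constants independent of $\beta$. Equilibrium at $x_N$ then shows that the forces in $x_No$ and $x_No'$ tend to a common nonzero limit proportional to $1/\beta$. Choose $\beta$ so that this limit has absolute value $R$. Then $\sum_e\ell_e|q_e|\to2R+2$, and for small $\kappa$,

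$$
2R<\sum_e\ell_e|q_e|\le3R. \tag{11}
$$

Let $\bar a_e=|q_e|$ on the chain and $\bar a_e=0$ elsewhere. By nonsingularity, there is $\bar u$ with $\sigma_e(\bar u)=\operatorname{sign}q_e$ on the chain. The point $\bar z=(\bar a,\bar u)$ is fully stressed. The single bar $x_0o$ of area $1$ is a feasible design of weight $2$, so (a) holds.

The areas tend to $0$, $1$, or $R$. The vertical component of $\bar u_T$ equals $W(\bar z)$, and the stress of $x_0o'$ shows that the horizontal component differs from it by $4$. This gives the bounds in (b).

*Step 3: the barrier.* Let $X$ be the set of all $(a,u)$ with $a\ge0$ and $W\le R^2$ that satisfy equilibrium and have $\sigma_e(u)^2\le2$ whenever $a_e>0$. By Lemma 2(b), $X$ contains $\{z\in X_\varepsilon(\Gamma):W(z)\le R^2\}$ for every $\varepsilon\ge0$. Let $Z$ be the relatively closed subset of $X$ on which $x_0o$ and all chords have zero area. It contains $\bar z$. On $Z$, the chain carries the forces $q$, so its areas are positive, and $W>2R/\sqrt2>R$ by (11).

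We claim that, for small $\kappa$, the bar $x_0o$ and all chords have $\sigma_e(u)^2>2$ throughout $Z$. For $x_0o$, the Cauchy–Schwarz inequality and (11) give

$$
2\sigma_{x_0o}(u)=f\cdot u_T=\sum_{e\text{ in the chain}}\frac{\ell_eq_e^2}{a_e}\ge\frac{\big(\sum_e\ell_e|q_e|\big)^2}{R^2}>4.
$$

Next, the elongations $\ell_eq_e/a_e$ of $x_No$ and $x_No'$ have the same sign. They are bounded away from zero, because $\ell_ea_e\le R^2$. Their sum is the inner product of $u_{x_N}$ with a vector of length $O(\kappa)$. Hence $|u|\to\infty$ uniformly on $Z$ as $\kappa\to0$.

The stresses of the chain remain bounded, so by Step 1 every accumulation point of $u/|u|$ equals $\pm m/|m|$. Since $m$ strains every chord, the absolute stresses of the chords tend to infinity uniformly on $Z$. This proves the claim.

By the claim, $Z$ is also relatively open in $X$. A path in $X$ that starts at $\bar z$ therefore stays in $Z$, which proves (c).

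Finally, $K(\bar a)$ is nonsingular, which gives the linear independence in Definition 3(b). The only bar with $H=0>G$ is $oo'$. The direction $(\bar a,-\bar u)$, with a unit increase in the area of $oo'$ added, satisfies the remaining conditions. So the VC-MFCQ holds. ∎

*Remark 19.* By Proposition 17, the point in Theorem 18 is strongly stationary. It thus satisfies both the constraint qualification and the conclusion of Theorem 15 in [3], although its weight exceeds the optimum by an arbitrarily large factor. For $\varepsilon=0$, no enlargement lets it descend. Without enlargement, no value of $\varepsilon$ lets it descend to the level $R$. With both, our Theorem 15 takes it down to the level $V^*+\delta$, using a number of new nodes independent of $h_0$.

## 4. Concluding Remarks

For stress-constrained trusses in a convex domain, high barriers around designs of bounded weight and bounded loaded-node displacement depend on the ground structure. They can occur on arbitrarily dense node sets, but a fixed number of unused nodes lowers all of them below any prescribed height. For bounded areas, the smoothing-regularization then permits strict descent to a nearly optimal design that is exactly feasible.

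These are existence results for paths. They do not show that a particular algorithm finds the paths, or that every local minimizer of the enlarged regularized problem is nearly optimal. The number of added nodes comes from a compactness argument. The constructions also use short and nearly overlapping bars, within linear elasticity and without buckling constraints or bounds on the displacements of inner nodes. Two questions remain open: how fast the number of added nodes must grow as $\delta\to0$, and whether barriers as in Theorem 18 persist on complete regular grids as the mesh size tends to zero.
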